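\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pf}{\noindent\textit{\textbf{Proof:}} }

\begin{document}

\title{Beyond the $\rho^2$ Floor: Sharp Dependence on the Perturbation Radius in the Convergence of SAMPLe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Radius Dependence of SAMPLe}
\institute{}
\maketitle

\begin{abstract}
Sharpness-aware optimizers evaluate gradients at perturbed parameters, and their convergence theory requires the perturbation to be small. For SAMPLe, a recent optimizer for prompt learning, the known rate is $\mathcal O(\log T/\sqrt T)$ with a radius decaying like $t^{-1/2}$. For Sharpness-Aware Minimization (SAM) with radius $\rho$, the nonconvex guarantees contain an error term of order $\rho^2$. We show that the cost of the radius is of order $\rho^{2+2\nu}$ when the Hessian is $\nu$-H\"older, in any dimension and for any perturbation rule. With exact gradients and a Lipschitz Hessian, a moving average of the queried points reaches squared gradient norm $\mathcal O(1/T+\rho^4)$. Moreover, the loss converges and the gradient at the last iterate vanishes whenever $\sum_t\eta_t=\infty$ and $\sum_t\eta_t\rho_t^4<\infty$. The same radius condition suffices with mini-batches and square-summable learning rates. A three-dimensional loss, on which SAMPLe climbs forever along a helix, shows that the exponent $2+2\nu$ is optimal for every $\nu\in[0,1]$. For the original schedule, the rate improves to $o(1/\sqrt T)$ with exact gradients and no assumption on the Hessian, and to $\mathcal O(1/\sqrt T)$ almost surely with mini-batches and a H\"older Hessian.
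\end{abstract}

\section{Introduction}

Prompt learning adapts a frozen vision-language model by training a few token vectors~\cite{coop}. These vectors overfit easily, which has motivated optimizers that prefer flat regions of the loss. SAMPLe, due to Rajoli et al.~\cite{sample}, is one of them. It adds to the mini-batch gradient a second gradient, taken at a point displaced by the ascent step of SAM~\cite{sam} and by a batch-specific correction.

Theorem~1 of~\cite{sample} bounds the average squared gradient by $\mathcal O(\log T/\sqrt T)$. It assumes bounded and Lipschitz gradients, and it lets the learning rate and both perturbation radii decay like $t^{-1/2}$. The guarantee thus requires the mechanism that defines the method to fade quickly. Sharper analyses exist for SAM. With exact gradients and a constant radius $\rho$, Si and Yun~\cite{siyun} obtain $\mathcal O(1/T+\rho^2)$, and they show that the second term cannot be removed at the iterates.

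This leaves open whether the $\rho^2$ term reflects a failure to optimize, or only an offset between the iterates and a much better point that the run has already surrounded. We show that with exact gradients and a regular Hessian it is only an offset. The real obstruction comes from the variation of the Hessian across the perturbation ball, and we determine its order.

Our contributions are the following.
\begin{itemize}
\item We prove that a perturbation of radius $r$ costs $r^{2+2\nu}$ under a $\nu$-H\"older Hessian, however it is chosen (Theorem~\ref{thm:main}). This gives a lower stationarity floor after averaging, and last-iterate convergence for more slowly decaying radii. It also removes the logarithm from the rate of~\cite{sample} (Corollary~\ref{cor:source}).
\item We prove last-iterate convergence of mini-batch SAMPLe under the same condition on the ascent radius, even when the batches have very different Hessians (Theorem~\ref{thm:batch}).
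\item We prove that the exponent is optimal for SAMPLe and for SAM (Theorem~\ref{thm:lower}). For each small, slowly varying schedule that violates our condition, one fixed nonnegative loss on $\R^3$ tends to infinity along the run.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Guarantees with exact gradients. Rates refer to squared gradient norms. The last two results of this paper assume a Lipschitz Hessian and have optimal exponents. The constant-radius result is for averaged points.}
\begin{tabular}{lll}
\toprule
Setting & Previously & This paper\\
\midrule
$\eta_t,\rho_t,\alpha_t\propto t^{-1/2}$ & $\mathcal O(\log T/\sqrt T)$ \cite{sample} & $o(1/\sqrt T)$\\
Constant step and radius & $\mathcal O(1/T+\rho^2)$ for SAM \cite{siyun} & $\mathcal O(1/T+\rho^4)$\\
Last-iterate convergence & $\sum_t\eta_t\rho_t^2<\infty$ (Sec.~\ref{sec:crude}) & $\sum_t\eta_t\rho_t^4<\infty$\\
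\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Convergence of SAM} and its variants was first proved with decaying or horizon-dependent radii~\cite{gsam,af}. SAMPLe combines the two-gradient update of SAGM~\cite{sagm} with the gradient decomposition of F-SAM~\cite{fsam}. Khanh et al.~\cite{khanh} prove asymptotic convergence by treating SAM as an inexact gradient method, and Oikonomou and Loizou~\cite{ol} weaken the noise assumptions. Si and Yun~\cite{siyun} establish the $\rho^2$ floor, and Adly and Le~\cite{adly} extend the constant-radius obstruction to a family of normalizations. Our upper bounds are consistent with these obstructions, which concern the unaveraged iterates. Bartlett et al.~\cite{blb} and Wen et al.~\cite{wen} identify a drift of order $\rho^2$ near minimizers, caused by third derivatives. The square of that drift has the order of our floor for $\nu=1$, although our results are global.

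\noindent\textbf{Averaging under a regular Hessian} is an established way to improve nonconvex rates. Fang et al.~\cite{flz} use it for SGD with a ball-controlled stopping rule. The comparison between an average of gradients and the gradient at an average underlies implicit gradient transport~\cite{igt,nigt}, and Marumo and Takeda~\cite{mt} use it for H\"older Hessians. We borrow this comparison. Our addition is an averaging window fitted to the trajectory by a fixed-point argument, which accommodates arbitrary perturbations. We absorb noise into a virtual iterate, in the spirit of~\cite{mania}. Last-iterate convergence of SGD without square-summable steps was studied in~\cite{mert,jin} for coercive losses. The proof of Theorem~\ref{thm:batch} applies the Moreau envelope method of Davis and Drusvyatskiy~\cite{dd} to the gradient-norm penalty associated with SAM~\cite{comp}.

\section{Preliminaries}

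\noindent\textbf{SAMPLe:}
Let $\cB_1,\cB_2,\dots$ be independent, identically distributed mini-batches from a finite dataset. Write $\ell(\theta;\cB)$ for the batch loss at $\theta\in\R^d$ and $L(\theta)=\E\,\ell(\theta;\cB)\ge0$ for the training loss. Let $g_t=\nabla\ell(\theta_t;\cB_t)$ and $m_t=\lambda m_{t-1}+(1-\lambda)g_t$. Let $g_t^\perp$ be the component of $g_t$ orthogonal to $m_t$. With the convention $0/\|0\|=0$, consider
\begin{align}
\hat\theta_t&=\theta_t+\rho_t\,g_t/\|g_t\|-\alpha_t g_t^\perp,\label{eq:pert}\\
\theta_{t+1}&=\theta_t-\gamma_td_t,\qquad d_t=(1-\mu)g_t+\mu\nabla\ell(\hat\theta_t;\cB_t).\label{eq:update}
\end{align}
SAMPLe with learning rate $\eta_t$ is the case $\mu=1/2$, $\gamma_t=2\eta_t$. As in the proof of~\cite[Theorem~1]{sample}, the perturbation is not differentiated. That proof uses a single loss throughout and takes no expectations. We call this situation, $\ell=L$, the case of \emph{exact gradients}, and we treat mini-batches as well.

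\noindent\textbf{Other perturbation rules:}
We allow any $\mu\in(0,1]$, so SAM is the case $\mu=1$, $\alpha_t=0$. Theorem~\ref{thm:main} uses Eq.~\eqref{eq:pert} only through a deterministic bound
\begin{equation}\label{eq:radius}
\|\hat\theta_t-\theta_t\|\le r_t .
\end{equation}
It therefore covers SAGM, F-SAM and any other rule that depends on the batches drawn so far. If gradients are bounded by $G$, SAMPLe satisfies Eq.~\eqref{eq:radius} with $r_t=\rho_t+G\alpha_t$.

\subsection{Treating the Perturbation as Gradient Error Costs $r^2$}\label{sec:crude}

If $\nabla L$ is $K$-Lipschitz and $\gamma\le1/K$, then for every vector $v$,
\begin{equation}\label{eq:crude}
L(\theta-\gamma v)\le L(\theta)-\tfrac\gamma2\|\nabla L(\theta)\|^2+\tfrac\gamma2\|v-\nabla L(\theta)\|^2 .
\end{equation}
With exact gradients, $\|d_t-\nabla L(\theta_t)\|\le Kr_t$. This gives the floor $K^2r^2$ and the convergence condition $\sum_t\gamma_tr_t^2<\infty$. At the iterates, a floor of this order occurs even for $L(\theta)=\theta^2/2$, where the method has the two-cycle $\pm\gamma\mu\rho/(2-\gamma)$. A lower floor therefore requires a different output. In this example the average of the two iterates is the exact minimizer.

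\section{Convergence of SAMPLe}\label{sec:results}

We use three conditions, of which the first two correspond to those of~\cite{sample}.
\begin{itemize}
\item[(i)] $\|\nabla\ell(\theta;\cB)\|\le G$ for all $\theta$ and $\cB$.
\item[(ii)] Each $\nabla\ell(\cdot;\cB)$ is $K$-Lipschitz, where $K\ge1$.
\item[(iii)] Either $\nu\in(0,1]$ and $\|\nabla^2L(\theta)-\nabla^2L(\theta')\|\le M\|\theta-\theta'\|^\nu$ for all $\theta,\theta'$, or $\nu=0$ and nothing further is assumed.
\end{itemize}
Let $\sigma^2$ bound the variance of the noise $\nabla\ell(\theta;\cB)-\nabla L(\theta)$, and let $\varsigma\le2K$ bound its Lipschitz constant in $\theta$. With exact gradients, $\sigma=\varsigma=0$. Define
\begin{equation}\label{eq:budget}
q=2+2\nu,\quad p=2+\frac{\nu}{2+\nu},\quad
B_T=1+\sum_{t=1}^T\big(\gamma_tr_t^{q}+\varsigma^2\gamma_tr_t^2+\sigma^2\gamma_t^{p}\big).
\end{equation}
Constants $C$ depend only on $G,K,M,\nu,\sigma$ and an upper bound on $L(\theta_1)$. They do not depend on the dimension.

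\subsection{Perturbation Analysis:}

Let $x_t=(1-\mu)\theta_t+\mu\hat\theta_t$, which for SAMPLe is the midpoint of the two queries. With exact gradients, $d_t=\nabla L(x_t)+\mathcal O(r_t^{1+\nu})$. The method is thus gradient descent with a displaced query point. We follow an exponential average $z_t$ of the points $x_t$, with a window of length $h$ in the time scale $\sum_t\gamma_t$.

The displacement changes the velocity of $z_t$ by $\mathcal O(r/h)$, so a long window is desirable. The window must shrink when the trajectory spreads out far enough for the Hessian to change. We show that a forced window of length $h$ comes with a squared velocity of order at least $h^{-2-2/\nu}$ on average, and hence with a decrease of the loss. The net cost is then of order
\[
\sup_{h>0}\big(r^2h^{-2}-h^{-2-2/\nu}\big)\asymp r^{2+2\nu}.
\]
Lemma~\ref{lem:key} in the Appendix is the rigorous form of this outline.

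\subsection{Rates and Last-Iterate Convergence:}\label{sec:rates}

Let $\cG_t$ be the minimum of $\|\nabla L\|$ over the convex hull of $\theta_1,\hat\theta_1,\dots,\theta_t,\hat\theta_t$. Suppose that $\gamma_t$ is nonincreasing and at most $c/(2K)$, where $c$ is an absolute constant. Theorem~\ref{thm:main} in Appendix~\ref{app:main} gives three conclusions. \textbf{First},
\begin{equation}\label{eq:a}
\E L(\theta_T)+\sum_{t=1}^T\gamma_t\,\E\,\cG_t^2\le CB_T .
\end{equation}
\textbf{Second}, if $\sum_t\gamma_t=\infty$ and $B_\infty<\infty$, then almost surely
\begin{equation}\label{eq:b}
\nabla L(\theta_t)\to0\quad\text{and}\quad L(\theta_t)\text{ has a finite limit}.
\end{equation}
No averaging, coercivity or boundedness of the iterates is involved here.
\textbf{Third}, a plain moving average attains the rate. Let $\gamma_t\equiv\gamma$ and $\epsilon=\sqrt{B_T/(\gamma T)}\le1/3$, and put $N=\lceil\epsilon^{-\nu/(1+\nu)}/\gamma\rceil$. Then
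\begin{equation}\label{eq:c}
\frac1{T-N}\sum_{t=1}^{T-N}\E\|\nabla L(\bar x_t)\|\le C\sqrt{\frac{B_T}{\gamma T}},
\qquad \bar x_t=\frac1N\sum_{i=0}^{N-1}x_{t+i}.
\end{equation}
With exact gradients, a constant radius and a Lipschitz Hessian, this yields
\[
\min_t\|\nabla L(\bar x_t)\|^2\le C\Big(\frac1{\gamma T}+r^4\Big).
\]
In the same setting with $r_t\propto t^{-b}$, the rate is $\mathcal O(1/T)$ for every $b>1/4$.

\noindent\textbf{The original schedule:}
Let $\eta_t,\rho_t,\alpha_t$ equal $\eta_0,\rho_0,\alpha_0$ divided by $\sqrt t$. If $\sigma=0$ or $\nu>0$, Corollary~\ref{cor:source} gives Eq.~\eqref{eq:b} and, almost surely,
\begin{equation}\label{eq:source}
\frac1T\sum_{t=1}^T\|\nabla L(\theta_t)\|^2\le\frac{2K\sigma^2\eta_0+o(1)}{\sqrt T}.
\end{equation}
The gradient of the SAMPLe objective, with the perturbation held fixed, is $\nabla L(\theta_t)+\nabla L(\hat\theta_t)=2\nabla L(\theta_t)+\mathcal O(t^{-1/2})$. It satisfies the same bound multiplied by four.

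\subsection{Mini-Batch Analysis:}

The term $\varsigma^2\gamma_tr_t^2$ arises because an arbitrary perturbation can be correlated with the Hessian of its own batch. For the ascent step in Eq.~\eqref{eq:pert}, the first-order effect is a subgradient of $\E\|\nabla\ell(\theta;\cB)\|$, so it can be absorbed into a potential. Theorem~\ref{thm:batch} in Appendix~\ref{app:batch} shows that if every batch loss satisfies (iii) and $\rho_t$ is nonincreasing, then Eq.~\eqref{eq:b} holds whenever
\begin{equation}\label{eq:batch}
\sum_t\gamma_t=\infty,\qquad\sum_t\big(\gamma_t^2+\gamma_t\alpha_t^2+\gamma_t\rho_t^{2+2\nu}\big)<\infty .
\end{equation}

\section{Optimality of the Radius Exponent}

Consider schedules with $0<\gamma_t,\rho_t\le c_*$ and $0\le\alpha_t\le c_*$, for a small constant $c_*$, such that
\begin{equation}\label{eq:slow}
0\le\rho_t-\rho_{t+1}\le c_*\gamma_t\rho_t^{1+\nu},\qquad\sum_t\gamma_t\rho_t^{q}=\infty .
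\end{equation}
For each such schedule, Theorem~\ref{thm:lower} in Appendix~\ref{app:lower} constructs one loss on $\R^3$ for which, with exact gradients and for all $T$,
\begin{equation}\label{eq:lower}
L(\theta_T)\ge c'\sum_{t<T}\gamma_t\rho_t^{q},\qquad\cG_T^2\ge c'\rho_T^{q}.
\end{equation}
When $\alpha_t=\mathcal O(\rho_t)$, as in~\cite{sample}, both terms on the left of Eq.~\eqref{eq:a} are therefore of the order of $B_T$ for large $T$.

\noindent\textbf{Constant radius:}
No convex combination of the queried points achieves a squared gradient of smaller order than $\rho^{2+2\nu}$. The case $\nu=0$ shows that averaging cannot lower the $\rho^2$ floor under (i) and (ii) alone.

\noindent\textbf{Decaying radius:}
Let $\gamma_t=\gamma_0(t+t_0)^{-a}$ and $\rho_t,\alpha_t\propto(t+t_0)^{-b}$, where $0\le a<1$, $b>0$, $\gamma_0$ is small and $t_0$ is large. Eq.~\eqref{eq:slow} holds whenever $a+qb\le1$, because then $a+\nu b<1$. Hence, with exact gradients, Eq.~\eqref{eq:b} holds over the whole class if and only if
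\[
b>\frac{1-a}{2+2\nu}.
\]
For $a=1/2$ and a Lipschitz Hessian the threshold is $1/8$. Eq.~\eqref{eq:crude} gives $1/4$, and~\cite{sample} takes $b=1/2$.

\section{Conclusion}

This paper determines how the perturbation radius limits the convergence of SAMPLe and related optimizers. With exact gradients, its cost is $\rho^{2+2\nu}$ in both the stationarity floor of averaged points and the condition for last-iterate convergence. The latter condition carries over to mini-batches. Our optimality claims concern this exponent only. We claim none for the two noise terms in $B_T$, of which the last has the scaling found in~\cite{flz} when $\nu=1$. The results concern optimization of the training loss and do not address generalization.

\section{Appendix}

We prove the three theorems in turn, with notation local to each subsection. We write $\E_t$ for expectation given $\cB_1,\dots,\cB_{t-1}$. A finite run has finitely many outcomes, so all choices made below are measurable. Besides Brouwer's fixed-point theorem and Kronecker's lemma, we use three classical facts.
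\begin{itemize}
\item \emph{Hardy--Littlewood.} If $F^*(s)$ is the supremum of the means of $|F|$ over intervals containing $s$, then $\int_\R(F^*)^2\le C\int_\R F^2$ with an absolute constant.
\item \emph{Robbins--Siegmund.} If $V_t,a_t\ge0$ are adapted and $\E_tV_{t+1}\le V_t-a_t+b_t$ for a summable deterministic sequence $b_t\ge0$, then almost surely $V_t$ converges and $\sum_ta_t<\infty$.
\item \emph{Martingale strong law.} A square-integrable martingale with predictable variation $V_T$ is $o(V_T)+\mathcal O(1)$ almost surely.
\end{itemize}

\subsection{Proof of Theorem 1}\label{app:main}

Condition (iii) gives
\begin{equation}\label{eq:taylor}
\|\nabla L(y)-\nabla L(x)-\nabla^2L(x)(y-x)\|\le M\|y-x\|^{1+\nu}.
\end{equation}
For $\nu=0$ this holds with $M=K$ and the zero matrix in place of the Hessian. Since $L\ge0$, we also have $\|\nabla L\|^2\le2KL$.

\begin{lemma}\label{lem:jensen}
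Let $\pi$ be a finitely supported probability measure with mean $z$ and variance $S=\int\|x-z\|^2d\pi(x)$. Put $\omega(S)=\min\{K,MS^{\nu/2}\}$. Then
\[
\Big\|\int\nabla L\,d\pi-\nabla L(z)\Big\|\le\omega(S)\sqrt S .
\]
\end{lemma}

\pf The bound $K\sqrt S$ follows from (ii). For the other bound, integrate Eq.~\eqref{eq:taylor} with base point $z$. The linear term vanishes, and $\int\|x-z\|^{1+\nu}d\pi\le S^{(1+\nu)/2}$. \qed

\medskip
The absolute constant $c\le1/4$ is fixed in Lemma~\ref{lem:key}. Assume $0<\gamma_t\le c/(2K)$, and put $s_t=\sum_{i<t}\gamma_i$. Call a sequence $(h_t)$ \emph{slow} if $|h_{t+1}-h_t|\le c\gamma_t$ for all $t$.

\begin{lemma}\label{lem:ema}
Let $(h_t)$ be slow with $h_t\ge c/K$, so that $\beta_t=\gamma_t/h_t\le1/2$. Suppose that $a_t,b_t\ge0$ and $a_{t+1}\le(1-\beta_t)a_t+\beta_tb_t$ for $t<T$. Then for $j=\pm1$,
\[
\sum_{t\le T}\gamma_th_t^{j-1}a_t+h_T^ja_T\le2h_1^ja_1+4\sum_{t<T}\gamma_th_t^{j-1}b_t .
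\]
\end{lemma}

\pf Slowness gives $h_{t+1}^j\le(1+\beta_t/2)h_t^j$. Hence
\[
h_{t+1}^ja_{t+1}\le h_t^ja_t-\tfrac12\beta_th_t^ja_t+2\beta_th_t^jb_t .
\]
Sum over $t<T$, multiply by two, and use $\beta_T\le1$. \qed

\medskip
The next two lemmas are deterministic. They concern arbitrary sequences with
\begin{equation}\label{eq:abstract}
u_{t+1}=u_t-\gamma_t\big(\nabla L(x_t)+e_t\big),\qquad x_t=u_t+\delta_t .
\end{equation}
Define
\[
A_T=L(u_1)+\sum_{t\le T}\gamma_t\big(\|e_t\|^2+\|\delta_t\|^q\big).
\]
For $\nu>0$ let $k=2+2/\nu$. For $Y\ge0$ and $h,\varepsilon>0$,
\begin{equation}\label{eq:young}
Y^2h^{-2}\le\varepsilon h^{-k}+\varepsilon^{-\nu}Y^q ,
\end{equation}
as one sees by distinguishing whether $Y^2\le\varepsilon h^{-2/\nu}$. When $\nu=0$, all terms with exponent $-k$ below are omitted.

\begin{lemma}\label{lem:key}
Let $(H_t)_{t\le T}$ be slow, with $H_t\ge1$ and $H_1=1$. There are points $z_t\in\operatorname{conv}\{u_1,x_1,\dots,x_{t-1}\}$, $t\le T+1$, whose velocities $v_t=(z_{t+1}-z_t)/\gamma_t$ satisfy $\|x_t-z_t\|\le H_t\|v_t\|$ and, for every $\varepsilon\in(0,1]$,
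\begin{equation}\label{eq:key}
J:=\sum_{t\le T}\gamma_t\big(\|v_t\|^2+\|\nabla L(z_t)\|^2\big)
\le C\Big(\varepsilon\sum_{t\le T}\gamma_tH_t^{-k}+\varepsilon^{-\nu}A_T\Big).
\end{equation}
\end{lemma}

\pf Sums run over $t\le T$.

\emph{Step 1: the window.}
Let $\mathcal K$ be the set of slow sequences with $c/K\le h_t\le H_t$. It is nonempty, compact and convex. For $h\in\mathcal K$, let $\pi_1$ be the unit mass at $u_1$. Let $\pi_{t+1}$ be $(1-\beta_t)\pi_t$ plus a mass $\beta_t$ at $x_t$. Denote the mean and variance of $\pi_t$ by $z_t$ and $S_t$. Then $S_1=0$ and
\begin{equation}\label{eq:var}
v_t=\frac{x_t-z_t}{h_t},\qquad S_{t+1}=(1-\beta_t)S_t+\beta_t(1-\beta_t)h_t^2\|v_t\|^2 .
\end{equation}
In particular, $\|x_t-z_t\|\le H_t\|v_t\|$.

If $\nu=0$, take $h_t\equiv c/K$. If $\nu>0$, define, with $c/0=\infty$,
\[
\Phi(h)_t=\min_{i\le T}\big(a_i+c|s_t-s_i|\big),\qquad a_i=\min\{H_i,\ c/\omega(S_i)\}.
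\]
The map $\Phi$ is continuous, and it sends $\mathcal K$ into itself because $c/K\le a_i\le H_i$. Take $h$ to be a fixed point. In both cases $h_t\,\omega(S_t)\le c$.

Put $P_t=\int\nabla L\,d\pi_t$. Lemma~\ref{lem:ema} with $j=-1$, followed by Lemma~\ref{lem:jensen}, gives
\begin{equation}\label{eq:S}
\sum\gamma_t\frac{S_t}{h_t^2}+\frac{S_T}{h_T}\le4J,\qquad
\sum\gamma_t\|P_t-\nabla L(z_t)\|^2\le4c^2J .
\end{equation}

\emph{Step 2: descent of the average.}
Define $\bar u_1=u_1$ and $\bar u_{t+1}=(1-\beta_t)\bar u_t+\beta_tu_t$. Define $\bar\delta_t$ in the same way, starting from $\bar\delta_1=0$. Then $z_t=\bar u_t+\bar\delta_t$. Set
\[
y_t=\frac{u_t-\bar u_t}{h_t},\qquad\zeta_t=\frac{\delta_t-\bar\delta_t}{h_t},\qquad w_t=y_t+P_t .
\]
We have $v_t=y_t+\zeta_t$ and $w_1=\nabla L(u_1)$. By Eq.~\eqref{eq:abstract},
\begin{equation}\label{eq:y}
\frac{h_{t+1}}{h_t}\,y_{t+1}=(1-\beta_t)y_t-\beta_t\big(\nabla L(x_t)+e_t\big).
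\end{equation}
Adding $P_{t+1}=(1-\beta_t)P_t+\beta_t\nabla L(x_t)$ cancels the gradient:
\[
w_{t+1}=(1-\beta_t)w_t-\beta_t\Big(e_t+\frac{h_{t+1}-h_t}{\gamma_t}\,y_{t+1}\Big).
\]
By convexity,
\[
\|w_{t+1}\|^2\le(1-\beta_t)\|w_t\|^2+\beta_t\big(\|e_t\|+c\|y_{t+1}\|\big)^2 .
\]
Moreover, $\beta_t\|\nabla L(x_t)\|\le\|\nabla L(z_t)\|+K\gamma_t\|v_t\|$, so Eq.~\eqref{eq:y} gives
\[
\|y_{t+1}\|\le2\big(2\|v_t\|+\|\nabla L(z_t)\|+\|\zeta_t\|+\|e_t\|\big).
\]
Let $D=\sum\gamma_t(\|e_t\|^2+\|\zeta_t\|^2)$. Lemma~\ref{lem:ema} with $j=1$ and $h_1\le1$ now yields
\begin{equation}\label{eq:w}
\sum\gamma_t\|w_t\|^2\le4KL(u_1)+C_0(D+c^2J),
\end{equation}
where $C_0$ is numerical and independent of $c$.

Smoothness and $K\gamma_t\le1/2$ give
\[
L(z_{t+1})-L(z_t)\le\tfrac{\gamma_t}2\|v_t+\nabla L(z_t)\|^2-\tfrac{\gamma_t}4\big(\|v_t\|^2+\|\nabla L(z_t)\|^2\big).
\]
Here $v_t+\nabla L(z_t)=w_t+\zeta_t+(\nabla L(z_t)-P_t)$. Summing and using Eqs.~\eqref{eq:S} and~\eqref{eq:w}, we get $J\le C_1(KL(u_1)+D+c^2J)$, with $C_1$ again numerical. Fix $c\le1/4$ such that $C_1c^2\le1/2$. Then
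\begin{equation}\label{eq:J}
J\le C\Big(A_T+\sum\gamma_th_t^{-2}\|\delta_t-\bar\delta_t\|^2\Big).
\end{equation}
Lemma~\ref{lem:ema} with $j=1$, applied to $\|\bar\delta_t\|^q$ and $\|\delta_t\|^q$, also gives
\begin{equation}\label{eq:delta}
\sum\gamma_t\|\delta_t-\bar\delta_t\|^q\le CA_T .
\end{equation}
For $\nu=0$ the proof is complete.

\emph{Step 3: short windows are controlled by $J$.}
Let $\nu>0$. We claim that
\begin{equation}\label{eq:short}
\sum\gamma_th_t^{-k}\le\sum\gamma_tH_t^{-k}+CJ .
\end{equation}
Define $F=\sqrt{S_n}/h_n$ on $[s_n,s_{n+1})$ for $n<T$, $F=\sqrt{S_T}/h_T$ on $[s_T,s_T+2h_T]$, and $F=0$ elsewhere. By Eq.~\eqref{eq:S}, $\int F^2\le8J$.

Suppose that $h_t<H_t$, and choose $i$ with $h_t=a_i+c|s_t-s_i|$. Since $H$ is slow, $a_i<H_i$, and so $a_i=c/\omega(S_i)$. Since $h$ is slow, $h_i\ge a_i$, and so $h_i=a_i$. It follows that
\[
\sqrt{S_i}\ge\big(c/(Mh_t)\big)^{1/\nu},\qquad|s_t-s_i|+h_i\le h_t/c .
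\]
For $i\le n\le T$ with $s_n\le s_i+h_i$, we have $h_i/2\le h_n\le2h_i$ and $\sum_{j=i}^{n-1}\beta_j\le2$. Eq.~\eqref{eq:var} and $1-\beta_j\ge e^{-2\beta_j}$ then give $S_n\ge e^{-4}S_i$. Therefore
\[
\int_{s_i}^{s_i+h_i}F\ge\sqrt{S_i}/15 .
\]
This remains valid if the interval passes $s_T$, because then $h_i\le2h_T$.

For $s\in[s_t,s_{t+1})$, an interval of length $2h_t/c$ contains both $s$ and $[s_i,s_i+h_i]$. Hence $F^*(s)\ge c\sqrt{S_i}/(30h_t)\ge h_t^{-k/2}/C$. The maximal inequality proves Eq.~\eqref{eq:short}.

Combining Eqs.~\eqref{eq:young} and \eqref{eq:J}--\eqref{eq:short} gives
\[
J\le C\Big(\varepsilon^{-\nu}A_T+\varepsilon\sum\gamma_tH_t^{-k}+\varepsilon J\Big).
\]
For $\varepsilon\le1/(2C)$ the last term is absorbed. Rescaling $\varepsilon$ by a constant gives Eq.~\eqref{eq:key} on all of $(0,1]$. \qed

\begin{lemma}\label{lem:last}
We have $L(u_T)\le C(1+A_T)$. If $\sum_t\gamma_t=\infty$ and $A_\infty<\infty$, then $\nabla L(u_t)\to0$ and $L(u_t)$ has a finite limit.
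\end{lemma}

\pf We force the window to be short at selected times. Take $1=t_0<t_1<\dots<t_n=T$ with $s_{t_{j+1}}-s_{t_j}\ge2$. Apply Lemma~\ref{lem:key} with $H_t=1+c\min_j|s_t-s_{t_j}|$. Comparison with an integral gives $\sum\gamma_tH_t^{-k}\le Cn$, so
\[
J\le C(\varepsilon n+\varepsilon^{-\nu}A_T).
\]
Let $I_j=\{i<t_j:s_i\ge s_{t_j}-2\}$ for $j\ge1$. These sets are disjoint, $\sum_{I_j}\gamma_i\in[1,2]$, and $H_i\le2$ on each. Let $J_j$ be the part of $J$ indexed by $I_j$, and put $E_j=\sum_{I_j}\gamma_i(\|e_i\|^2+\|\delta_i\|^2)$.

For $i\in I_j$ we have $\|\nabla L(x_i)\|\le\|\nabla L(z_i)\|+2K\|v_i\|$, and
\begin{align*}
\|u_{t_j}-z_{t_j}\|&\le\|\delta_i\|+2\|v_i\|+\sum_{l\in I_j}\gamma_l\big(\|\nabla L(x_l)\|+\|e_l\|+\|v_l\|\big),\\
\|\nabla L(z_{t_j})\|&\le\|\nabla L(z_i)\|+K\sum_{l\in I_j}\gamma_l\|v_l\| .
\end{align*}
Average over $i$ with weights proportional to $\gamma_i$. By Cauchy--Schwarz, both left sides are at most $C\sqrt{J_j+E_j}$. Smoothness then gives
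\[
\|\nabla L(u_{t_j})\|^2+|L(u_{t_j})-L(z_{t_j})|\le C(J_j+E_j).
\]
Since $z_1=u_1$ and $\sum_t|L(z_{t+1})-L(z_t)|\le J$, we obtain
\begin{equation}\label{eq:pins}
\sum_{j=1}^n\Big(\|\nabla L(u_{t_j})\|^2+|L(u_{t_j})-L(u_{t_{j-1}})|\Big)
\le C\Big(\varepsilon n+\varepsilon^{-\nu}A_T+\sum_{j=1}^nE_j\Big).
\end{equation}
If $s_T\ge2$, the first assertion follows from $n=\varepsilon=1$ and $\|\delta\|^2\le1+\|\delta\|^q$. If $s_T<2$, it follows by summing Eq.~\eqref{eq:crude}.

Now let $A_\infty<\infty$, and take any infinite sequence $(t_j)$ with the above spacing. H\"older's inequality gives $E_j\to0$. Since $\varepsilon$ is arbitrary, the left side of Eq.~\eqref{eq:pins} is $o(n)$. Suppose that $\nabla L(u_t)$ does not tend to zero, or that $L(u_t)$ is not Cauchy. As $s_t\to\infty$, we can then choose the $t_j$ successively so that every summand exceeds a fixed positive number. This is a contradiction. \qed

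\begin{theorem}\label{thm:main}
Assume (i)--(iii). Let the iterates follow Eq.~\eqref{eq:update} with any perturbation satisfying Eq.~\eqref{eq:radius}, and let $\gamma_t\in(0,c/(2K)]$ be nonincreasing. With $B_T$ as in Eq.~\eqref{eq:budget}:
\begin{itemize}
\item[(a)] $\E L(\theta_T)+\sum_{t\le T}\gamma_t\E\,\cG_t^2\le CB_T$ for every $T$.
\item[(b)] If $\sum_t\gamma_t=\infty$ and $B_\infty<\infty$, then almost surely $\nabla L(\theta_t)\to0$ and $L(\theta_t)$ has a finite limit.
\item[(c)] If $\gamma_t\equiv\gamma$ and $\epsilon=\sqrt{B_T/(\gamma T)}\le1/3$, the moving averages of length $N=\lceil\epsilon^{-\nu/(1+\nu)}/\gamma\rceil$ satisfy Eq.~\eqref{eq:c}.
\end{itemize}
\end{theorem}

\pf \emph{Reduction to Eq.~\eqref{eq:abstract}.}
Let $n_t=g_t-\nabla L(\theta_t)$, so that $\E_tn_t=0$ and $\|n_t\|\le2G$. Apply Lemma~\ref{lem:jensen} to the masses $1-\mu$ at $\theta_t$ and $\mu$ at $\hat\theta_t$. With the definition of $\varsigma$, it gives
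\[
d_t=\nabla L(x_t)+n_t+b_t,\qquad\|b_t\|\le Mr_t^{1+\nu}+\varsigma r_t .
\]
Set $\tau_1=1$, $\xi_1=0$ and
\[
\tau_{t+1}=\min\big\{\tau_t+\gamma_t/4,\ \gamma_{t+1}^{-\nu/(2+\nu)}\big\},\qquad
\xi_{t+1}=(1-\gamma_t/\tau_t)\xi_t-\gamma_tn_t .
\]
Then $u_t=\theta_t-\xi_t$ satisfies Eq.~\eqref{eq:abstract} with
\[
e_t=b_t-\xi_t/\tau_t,\qquad\delta_t=\xi_t+\mu(\hat\theta_t-\theta_t).
\]
We claim that $\E A_T\le CB_T$. If $\sigma=0$, then $\xi_t\equiv0$ and the claim is immediate.

Let $\sigma>0$ and $\kappa_t=\gamma_t/\tau_t\le1$. A second-order expansion of $\|\cdot\|^q$ and Young's inequality give
\begin{align}
\E_t\|\xi_{t+1}\|^q&\le(1-\kappa_t)\|\xi_t\|^q+C\big(\gamma_t^2\|\xi_t\|^{q-2}+\gamma_t^q\big)\nonumber\\
&\le(1-\kappa_t/2)\|\xi_t\|^q+C\kappa_t(\gamma_t\tau_t)^{q/2}.\label{eq:xi}
\end{align}
Here $(\gamma_t\tau_t)^{q/2}\le\gamma_t^{p-1}$. Multiply by $\tau_{t+1}\le(1+\kappa_t/4)\tau_t$, take expectations and sum. This gives
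\[
\E\|\xi_T\|^q+\sum_{t\le T}\gamma_t\E\|\xi_t\|^q\le C\sum_{t\le T}\gamma_t^p .
\]
For $\nu=0$ we have $\tau_t\equiv1$, and the claim follows.

For $\nu>0$, Eq.~\eqref{eq:young} gives $\|\xi_t\|^2/\tau_t^2\le\tau_t^{-k}+\|\xi_t\|^q$, so it remains to bound $\sum\gamma_t\tau_t^{-k}$. The sequence $\tau_t$ is nondecreasing. Steps with $\tau_{t+1}=\tau_t+\gamma_t/4$ contribute at most $C\int_1^\infty\tau^{-k}d\tau$ in total. At any other step, $\tau_t\ge\tau_{t+1}/2\ge\gamma_t^{-\nu/(2+\nu)}/2$, so the contribution is at most $C\gamma_t^p$. The claim is proved.

\emph{Part (a).}
Apply Lemma~\ref{lem:key} with $H_t=1+cs_t$ and $\varepsilon=1$, and note that $\cG_t\le\|\nabla L(z_t)\|$. For the loss, use Lemma~\ref{lem:last} and $L(\theta_T)\le2L(u_T)+K\|\xi_T\|^2$.

\emph{Part (b).}
Almost surely $A_\infty<\infty$, so Lemma~\ref{lem:last} applies to $u_t$. If $\sigma>0$, Eq.~\eqref{eq:xi} and Robbins--Siegmund show that $\|\xi_t\|$ converges. Its limit is zero because $\sum\gamma_t\|\xi_t\|^q<\infty=\sum\gamma_t$. Hence $\theta_t-u_t\to0$, and the conclusions pass to $\theta_t$.

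\emph{Part (c).}
Put $\bar H=\epsilon^{-\nu/(1+\nu)}$. Then $\bar H\le N\gamma\le2\bar H$. Also $N\le T/2$, because $\gamma T\ge\epsilon^{-2}$ and $\epsilon\le1/3$. Apply Lemma~\ref{lem:key} with $H_t=\min\{1+cs_t,\bar H\}$. For $\nu>0$ we have $\gamma T\bar H^{-k}=B_T$, so in all cases $\E J\le CB_T$. For $0\le i\le N$,
\[
\|x_{t+i}-x_t\|\le\bar H\big(\|v_t\|+\|v_{t+i}\|\big)+\gamma\sum_{j=0}^{i-1}\|v_{t+j}\| .
\]
Let $t$ be uniform on $\{1,\dots,T-N\}$, independently of the run. Minkowski's inequality and the bound on $\E A_T$ give
\[
\E\|x_{t+i}-x_t\|^2\le C\bar H^2\epsilon^2=C\epsilon^{2/(1+\nu)},\qquad
\E\big(\|e_{t+i}\|^2+\|\delta_{t+i}\|^q\big)\le C\epsilon^2 .
\]
The variance $S$ of the points $x_t,\dots,x_{t+N-1}$ thus satisfies $\E S^{(1+\nu)/2}\le C\epsilon$. By Lemma~\ref{lem:jensen} and Eq.~\eqref{eq:abstract},
\[
\|\nabla L(\bar x_t)\|\le MS^{(1+\nu)/2}+\frac{\|x_{t+N}-x_t\|+\|\delta_t\|+\|\delta_{t+N}\|}{\bar H}+\frac1N\sum_{i=0}^{N-1}\|e_{t+i}\| .
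\]
Each term on the right has expectation at most $C\epsilon$. \qed

\begin{corollary}\label{cor:source}
Assume (i)--(iii), with $\sigma=0$ or $\nu>0$. For any $\eta_0>0$ and $\rho_0,\alpha_0\ge0$, SAMPLe with $(\eta_t,\rho_t,\alpha_t)=(\eta_0,\rho_0,\alpha_0)/\sqrt t$ satisfies Eqs.~\eqref{eq:b} and~\eqref{eq:source} almost surely.
\end{corollary}

\pf Here $B_\infty<\infty$. Apply Theorem~\ref{thm:main}(b), conditionally on the past, from the first index with $\gamma_t\le c/(2K)$. This gives Eq.~\eqref{eq:b}.

Let $Q_T=\sum_{t\le T}\|\nabla L(\theta_t)\|^2$. Smoothness and $\|d_t-g_t\|\le Kr_t$ give
\begin{align*}
Q_T\le{}&\sum_{t\le T}\frac{L(\theta_t)-L(\theta_{t+1})}{\gamma_t}-\sum_{t\le T}\langle\nabla L(\theta_t),n_t\rangle\\
&+K\sum_{t\le T}r_t\|\nabla L(\theta_t)\|+\frac K2\sum_{t\le T}\gamma_t\|d_t\|^2 .
\end{align*}
The first sum is $o(\sqrt T)$ by Kronecker's lemma. The second is $o(Q_T)+\mathcal O(1)$ by the martingale strong law. The third is $o(\sqrt T)$ because $\nabla L(\theta_t)\to0$.

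In the fourth, $\|d_t\|^2=\|n_t\|^2+o(1)$. The martingale $\sum\gamma_t(\|n_t\|^2-\E_t\|n_t\|^2)$ has predictable variation $\mathcal O(\log T)$, and $\sum_{t\le T}\gamma_t\le4\eta_0\sqrt T$. The last term is therefore at most $(2K\sigma^2\eta_0+o(1))\sqrt T$. \qed

\subsection{Proof of Theorem 2}\label{app:batch}

\begin{theorem}\label{thm:batch}
Assume (i) and (ii), and let every batch loss satisfy (iii). Let the iterates follow Eqs.~\eqref{eq:pert} and~\eqref{eq:update}, with $\rho_t$ nonincreasing. If Eq.~\eqref{eq:batch} holds, then almost surely $\nabla L(\theta_t)\to0$ and $L(\theta_t)$ has a finite limit.
\end{theorem}

\pf The hypotheses imply $\rho_t\to0$. The function $\Psi(\theta)=\E\|\nabla\ell(\theta;\cB)\|$ is $K$-Lipschitz with values in $[0,G]$. Put $F_t=L+\mu\rho_t\Psi$, so that $0\le F_{t+1}\le F_t$.

Let $a_t=\nabla^2\ell(\theta_t;\cB_t)\,g_t/\|g_t\|$, with $a_t=0$ when $\nu=0$. For any $y$, write $D=\|y-\theta_t\|$. Eq.~\eqref{eq:taylor} for the batch loss gives
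\begin{gather*}
\|\nabla\ell(y;\cB_t)\|\ge\Big\langle\frac{g_t}{\|g_t\|},\nabla\ell(y;\cB_t)\Big\rangle\ge\|g_t\|+\langle a_t,y-\theta_t\rangle-MD^{1+\nu},\\
\|d_t-g_t-\mu\rho_ta_t\|\le M\rho_t^{1+\nu}+KG\alpha_t .
\end{gather*}
Take conditional expectations, and use smoothness of $L$ together with $\rho D^{1+\nu}\le\rho^{1+\nu}D+\rho^\nu D^2$. With $\Lambda=K/2+M\rho_1^\nu+1$ and $\varepsilon_t=2M\rho_t^{1+\nu}+KG\alpha_t$, we obtain
\begin{equation}\label{eq:weak}
F_t(y)\ge F_t(\theta_t)+\langle\E_td_t,y-\theta_t\rangle-\Lambda D^2-\varepsilon_t^2 .
\end{equation}

Let $y_t$ minimize $F_t(y)+2\Lambda\|y-\theta_t\|^2$. Denote the minimum by $V_t$, and put $D_t=\|y_t-\theta_t\|$. Since $V_t\le F_t(\theta_t)$, Eq.~\eqref{eq:weak} gives $\langle\E_td_t,y_t-\theta_t\rangle\le-\Lambda D_t^2+\varepsilon_t^2$. Using $y_t$ as a candidate at time $t+1$,
\[
\E_tV_{t+1}\le V_t-4\Lambda^2\gamma_tD_t^2+4\Lambda\gamma_t\varepsilon_t^2+2\Lambda G^2\gamma_t^2 .
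\]
By Robbins--Siegmund, almost surely $V_t$ converges and $\sum\gamma_tD_t^2<\infty$.

Minimality of $y_t$ and the Lipschitz bound on $\Psi$ give $\|\nabla L(y_t)+4\Lambda(y_t-\theta_t)\|\le K\rho_t$. Hence
\begin{equation}\label{eq:two}
(4\Lambda-K)D_t-K\rho_t\le\|\nabla L(\theta_t)\|\le(4\Lambda+K)D_t+K\rho_t .
\end{equation}
The gradient changes by at most $KG\gamma_t$ in step $t$. Fix $\varepsilon>0$. If $\|\nabla L(\theta_t)\|\ge2\varepsilon$, its norm stays at least $\varepsilon$ for steps of total size at least $\varepsilon/(KG)$. For large $t$, Eq.~\eqref{eq:two} then bounds $\sum_{i\ge t}\gamma_iD_i^2$ below by a fixed positive number. This can happen only finitely often, so $\nabla L(\theta_t)\to0$. Eq.~\eqref{eq:two} now gives $D_t\to0$, and thus $V_t-L(\theta_t)\to0$. \qed

\subsection{Proof of Theorem 3}\label{app:lower}

We first find a stable helical motion at a fixed radius. We then tilt the loss against this motion and shrink its scale along with $\rho_t$.

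Identify $\R^3$ with $\mathbb C\times\R$, and call $z$ the height of $(w,z)$. Fix a smooth $\phi:\mathbb C\to\R$, supported in the disc of radius $3$, with
\[
\phi(a+ib)=\begin{cases}a&\text{near }-\tfrac12,\\[2pt]
\mu^{-1}\big(b+\tfrac12(a-2)^2-(1-\mu)a\big)&\text{near }2 .\end{cases}
\]
Let $f(w,z)=\phi(e^{-iz}w)$. For $P$ near $-1/2$ and $\theta=(P,0)$, define
\begin{align*}
(D_w,D_z)(P)&=(1-\mu)\nabla f(\theta)+\mu\nabla f\Big(\theta+\frac52\,\frac{\nabla f(\theta)}{\|\nabla f(\theta)\|}\Big),\\
V(P)&=-D_w(P)+iD_z(P)\,P .
\end{align*}
Thus $V$ is the velocity of the rotating coordinate $e^{-iz}w$ when $\theta$ moves with velocity $-(D_w,D_z)$.

\begin{lemma}\label{lem:helix}
There are a closed elliptical neighborhood $\mathcal E$ of $-1/2$ and $\varepsilon_1>0$ with the following properties. On $\mathcal E$ we have $\|\nabla f(P,0)\|\ge1$ and $-D_z(P)\in[3/2,5/2]$. Moreover, $P+\tau(V(P)+e)\in\mathcal E$ whenever $P\in\mathcal E$, $0\le\tau\le\varepsilon_1$ and $|e|\le\varepsilon_1$.
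\end{lemma}

\pf If $e^{-iz}w=a+ib$, then $\nabla f=\big(e^{iz}(\phi_a+i\phi_b),\ b\phi_a-a\phi_b\big)$. Write $P=-\frac12+s+ib$, so that $\nabla f(P,0)=(1,b)$. We compute up to errors $\mathcal O(s^2+b^2)$. The perturbed point is $(2+s+ib,\frac52b)$, and its rotating coordinate is $2+s-4ib$. Therefore
\[
D_w=s-\tfrac52b+i\big(1-\tfrac52(1-\mu)b\big),\qquad D_z=-2-s+5(1-\mu)b,
\]
and $V=(-s+\frac92b)-\frac32is$. So $V(-1/2)=0$, $D_z(-1/2)=-2$, and the Jacobian of $V$ at $-1/2$ is
\[
W=\begin{pmatrix}-1&9/2\\-3/2&0\end{pmatrix}.
\]
Its trace is negative and its determinant is positive, so both eigenvalues have negative real part. Hence there are a norm $|\cdot|_*$ induced by an inner product and $\kappa>0$ such that $|(I+\tau W)x|_*\le(1-2\kappa\tau)|x|_*$ for small $\tau\ge0$. On a sufficiently small $|\cdot|_*$-ball $\mathcal E$ around $-1/2$,
\[
\big|P+\tau(V(P)+e)+\tfrac12\big|_*\le(1-\kappa\tau)\big|P+\tfrac12\big|_*+\tau|e|_* .
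\]
The ball is invariant once $|e|_*$ is at most $\kappa$ times its radius. \qed

\begin{theorem}\label{thm:lower}
Fix $\mu\in(0,1]$ and $\nu\in[0,1]$. There are positive constants $c_*,c',G,K,M,\Delta$ with the following property. Let $0<\gamma_t,\rho_t\le c_*$ and $0\le\alpha_t\le c_*$ satisfy Eq.~\eqref{eq:slow}, and let $\lambda\in[0,1)$. Then there are a smooth $L:\R^3\to[0,\infty)$ satisfying (i)--(iii) and a point $\theta_1$ with $L(\theta_1)\le\Delta$ such that Eqs.~\eqref{eq:pert} and~\eqref{eq:update}, run with exact gradients, give
\[
L(\theta_T)\ge c'\sum_{t<T}\gamma_t\rho_t^{2+2\nu}\quad\text{and}\quad\cG_T^2\ge c'\rho_T^{2+2\nu}\qquad\text{for all }T .
\]
\end{theorem}

\pf Let $\varepsilon$ be a small constant and set $c_*=\varepsilon^2$. Implicit constants in this proof do not depend on $\varepsilon$ or on the schedule.

\emph{Step 1: the loss.}
Step 3 constructs a smooth nonincreasing scale $R:\R\to(0,1/8]$ with
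\begin{equation}\label{eq:R}
|R^{(j)}|=\mathcal O(\varepsilon R^{1-j}),\qquad j=1,2,3 .
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put $\Theta(z)=\int_0^z1/R$ and $P(w,z)=e^{-i\Theta(z)}w/R(z)$. Define
\[
L(w,z)=\max|\phi|+R(z)^{2+\nu}\phi\big(P(w,z)\big)+\sqrt\varepsilon\int_{-\infty}^z\chi R^{1+\nu},
\]
and let $\theta_1=(-R(0)/2,0)$. Then $L\ge0$ and $L(\theta_1)=\mathcal O(1)$.

The derivatives of $L$ of order $j=1,2,3$ are $\mathcal O(R(z)^{2+\nu-j})$, which gives (i) and (ii). For (iii), take two points and let $\bar R$ be the larger of their scales. If their distance is at most $\bar R/2$, use the bound on third derivatives along the segment between them. Otherwise use that both Hessians are $\mathcal O(\bar R^\nu)$.

Fix a height $\bar z\ge-1/2$ and let $\bar R=R(\bar z)$. Introduce local coordinates by $w=\bar Re^{i\Theta(\bar z)}w'$ and $z=\bar z+\bar Rz'$. On $|z'|\le4$, Eq.~\eqref{eq:R} gives $R/\bar R=1+\mathcal O(\varepsilon)$ and $\Theta-\Theta(\bar z)=z'+\mathcal O(\varepsilon)$ in the $C^2$ norm. In these coordinates, uniformly in $w'$,
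\begin{equation}\label{eq:local}
\nabla\big(\bar R^{-2-\nu}L\big)=\nabla f+(0,\sqrt\varepsilon)+\mathcal O(\varepsilon).
\end{equation}
Since $f(e^{is}w',z'+s)=f(w',z')$, the gradient of $f$ is orthogonal to $(iw',1)$. At $z'=0$ and $|w'|\le4$, the vector in Eq.~\eqref{eq:local} therefore has norm at least $\sqrt\varepsilon/10$. At $z'=0$ and $|w'|>4$, it equals $(0,\sqrt\varepsilon)$. Hence
\begin{equation}\label{eq:nocrit}
\|\nabla L(w,z)\|\ge\tfrac1{10}\sqrt\varepsilon\,R(z)^{1+\nu}\qquad\text{for all }w\text{ and all }z\ge-\tfrac12 .
\end{equation}

\emph{Step 2: one iteration.}
Let $z_t$ be the height of $\theta_t$ and $P_t=P(\theta_t)$. Suppose that
\begin{equation}\label{eq:inv}
z_t\ge0,\qquad P_t\in\mathcal E,\qquad\tfrac52(1-\varepsilon)^2\le\rho_t/R(z_t)\le\tfrac52 .
\end{equation}
Use the local coordinates at $\bar z=z_t$. The iterate is $(P_t,0)$, the step size is $\tau=\gamma_t\bar R^\nu\le\varepsilon^2$, and the ascent radius is $\frac52+\mathcal O(\varepsilon)$. The correction $\alpha_tg_t^\perp$ has local length at most $\alpha_t\|g_t\|/\bar R=\mathcal O(\varepsilon^2)$, whatever $m_t$ is. In particular, $\|\hat\theta_t-\theta_t\|\le3R(z_t)$.

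By Eq.~\eqref{eq:local} and $\|\nabla f(P_t,0)\|\ge1$, the local update direction is $(D_w,D_z)(P_t)+\mathcal O(\sqrt\varepsilon)$. Expanding $P$ to first order gives
\[
P_{t+1}=P_t+\tau\big(V(P_t)+\mathcal O(\sqrt\varepsilon)\big).
\]
For small $\varepsilon$, Lemma~\ref{lem:helix} yields
\begin{equation}\label{eq:climb}
P_{t+1}\in\mathcal E,\qquad1\le\frac{z_{t+1}-z_t}{\gamma_tR(z_t)^{1+\nu}}\le3 .
\end{equation}
The function $z+3R(z)$ is increasing. So if Eq.~\eqref{eq:inv} holds up to time $t$, all points queried up to that time have heights in $[-\frac12,\ z_t+3R(z_t)]$.

\emph{Step 3: the scale.}
Put $R_j=\frac25\rho_1(1-\varepsilon)^j$ and $t_j=\min\{t:\rho_t\le\frac52R_j\}$. Thus $t_0=1$. Eq.~\eqref{eq:slow} gives $\rho_{t+1}\ge(1-\varepsilon^2)\rho_t$. Hence, whenever $t_{j+1}$ is finite,
\[
t_{j+1}>t_j,\qquad\rho_{t_j}-\rho_{t_{j+1}}\ge\tfrac52(\varepsilon-\varepsilon^2)R_j\ge\varepsilon R_j .
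\]
Start with $R\equiv R_0$. By Step 2, Eq.~\eqref{eq:inv} holds for $t<t_1$.

Suppose that at time $t_j$, with $j\ge1$, we have $R=R_{j-1}$ on $[z_{t_j},\infty)$. Modify $R$ so that it decreases from $R_{j-1}$ to $R_j$ on
\[
[z_{t_j}+4R_{j-1},\ z_{t_j}+5R_{j-1}]
\]
along a fixed smooth profile, and equals $R_j$ above this interval. Eq.~\eqref{eq:R} is preserved. The loss is unchanged near all earlier queries, so the past of the run is unchanged.

For $t_j\le t<t_{j+1}$ we have $R(z_t)\in[R_j,R_{j-1}]$ and $\frac25\rho_t\in(R_{j+1},R_j]$. By induction on $t$, Eqs.~\eqref{eq:inv} and~\eqref{eq:climb} continue to hold. If $t_{j+1}$ is infinite, the construction ends. Otherwise Eq.~\eqref{eq:slow} gives
\[
z_{t_{j+1}}-z_{t_j}\ge\frac17\sum_{t_j\le t<t_{j+1}}\gamma_t\rho_t^{1+\nu}
\ge\frac{\rho_{t_j}-\rho_{t_{j+1}}}{7\varepsilon^2}\ge\frac{R_j}{7\varepsilon}\ge5R_{j-1}.
\]
The iterate has thus passed the transition by time $t_{j+1}$, and the induction on $j$ continues. Since $\sum\gamma_t\rho_t^{1+\nu}\ge\sum\gamma_t\rho_t^q=\infty$, we have $z_t\to\infty$. The modifications are therefore locally finite, and they define a single smooth positive function $R$.

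\emph{Step 4: the lower bounds.}
By Eqs.~\eqref{eq:R} and~\eqref{eq:inv}, $R\ge R(z_t)/2\ge\rho_t/5$ at all heights up to $z_t+3R(z_t)$. This range includes $z_{t+1}$ and the convex hull of the queries up to time $t$. Eq.~\eqref{eq:nocrit} gives the bound on $\cG_t$. Finally, Eq.~\eqref{eq:climb} gives
\[
L(\theta_T)\ge\sqrt\varepsilon\int_0^{z_T}R^{1+\nu}\ge\sqrt\varepsilon\sum_{t<T}\gamma_t(\rho_t/5)^{2+2\nu},
\]
which completes the proof. \qed

\end{document}
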